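# How Many Experts Does Adaptive Graph Learning Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive online graph learning runs the log-degree model under several parameter settings, called experts, and competes with the best one. We determine how many experts are needed, for worst-case data on $d$ nodes, so that every graph the model can produce is matched by one of them. The experts may be chosen after seeing the data, and edge sets are compared without thresholding. When both model parameters vary, the answer for F1-score $1-\varepsilon$ is $\min\{d,1/\varepsilon\}^{\Theta(d)}$ for all $0\le\varepsilon\le1/2$. When only the sparsity parameter varies, even within an arbitrarily short interval, the answer for any fixed F1-score in $(0,1)$ is $2^{\Theta(d)}$. Edge weights are much easier to match: $N$ experts give relative error $1/N$ over a doubling of that parameter. For $d\ge16N+4$, combining them linearly cannot improve this worst-case order.**

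***Index Terms*—Graph learning, expert algorithms, regularization paths, lower bounds**

## I. Introduction

Graph learning (GL) from smooth signals estimates a topology by minimizing signal variation together with a regularizer [1], [2]. A standard choice is the log-degree model [2], which has a connectivity parameter $\alpha$ and a sparsity parameter $\beta$. This model also underlies online methods for streaming data [3].

Since suitable parameters change with the environment, Zhang and Wang [4] run $N$ experts with different $\beta$ and bound the dynamic regret against the best expert in the pool. Such a guarantee removes parameter mismatch only if the pool contains a good expert. They observe that larger pools perform better in experiments, and their complexity estimate treats $N$ as negligible. This would be natural if $\beta$ merely added edges in a fixed order, as it does in the node-wise approximation used for parameter selection in [5]. We ask how large the pool has to be.

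The closest results concern other parametric problems. Exponentially many breakpoints occur for network flows [6], [7], support vector machines [8], and the Lasso [9]. For quadratically regularized optimal transport, whose optimality conditions resemble ours, supports need not be nested [10]. However, a count of breakpoints does not bound the size of an approximating pool from below. Indeed, small grids suffice to approximate objective values [9], [11]. To our knowledge, neither the number of topologies of the log-degree model nor their covering number in F1-score has been determined.

We determine both, up to a constant in the exponent, for the normalized model of [4] with both parameters free. One dataset can yield $d^{\Theta(d)}$ topologies, and matching them with F1-score $1-\varepsilon\ge 1/2$ takes $\min\{d,1/\varepsilon\}^{\Theta(d)}$ experts. With $\alpha$ fixed, varying $\beta$ can still produce exponentially many graphs of almost equal size that share almost no edges. These statements concern exact supports and worst-case data. We also find the optimal order for relative error, the other metric used in [4].

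Our constructions use the electrical view of quadratic programs [12] and the idea of nesting oscillations [6], [9], [13]. The difficulty is that all edges have the same quadratic coefficient, yet a constant number of new nodes must multiply the number of oscillations by as much as order $d$. Our upper bound combines Chow's argument for threshold functions [14] with Dudley's sampling argument [15], in the size-sensitive manner of shallow packing bounds [16].

## II. Problem Formulation

This section recalls the model and defines the pool size.

### A. The Log-Degree Model

Let $p=d(d-1)/2$. A graph is a nonnegative vector $\mathbf w\in\mathbb R^p$ with degree vector $\mathbf{Sw}$. We call $\mathbf z\in\mathbb R^p$ a *data vector* if $z_{ij}=\|\widetilde{\mathbf x}_i-\widetilde{\mathbf x}_j\|_2^2$ for the rows $\widetilde{\mathbf x}_i$ of some signal matrix. For $\alpha,\beta>0$, the model in [4, Eq. (5)] is

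$$\mathbf w(\alpha,\beta)=\underset{\mathbf w\ge0,\ \mathbf 1^\top\mathbf w=d/2}{\operatorname{argmin}}\ \mathbf z^\top\mathbf w-\alpha\mathbf 1^\top\log(\mathbf{Sw})+\beta\|\mathbf w\|_2^2. \tag{1}$$

The online experts track this solution, with a small offset inside the logarithm that we set to zero. Their input is an exponential moving average. For any forgetting factor in $(0,1)$, every data vector arises as such an average after rescaling the signals.

By the optimality conditions, $\mathbf w$ solves (1) if and only if some $\boldsymbol\mu\in\mathbb R^d$ and $\rho\in\mathbb R$ satisfy

$$2\beta w_{ij}=(\mu_i+\mu_j-z_{ij})_+,\qquad(\mu_i-\rho)(\mathbf{Sw})_i=\alpha,\qquad\mathbf 1^\top\mathbf{Sw}=d. \tag{2}$$

The *unnormalized* model [2] omits the constraint $\mathbf 1^\top\mathbf w=d/2$. Its conditions are the first two in (2), with $\rho=0$.

Let $\mathbf Z$ be the symmetric, zero-diagonal matrix of $\mathbf z$, and let $\mathbf P=\mathbf I-\mathbf{11}^\top/d$. If $-\mathbf{PZP}/2\succeq0$, factoring this Gram matrix shows that $\mathbf z$ is a data vector. Adding $\Lambda$ to every entry of $\mathbf z$ adds $\Lambda\mathbf P/2$ to the matrix and leaves the solutions of (1) unchanged. Hence lower bounds for (1) may use any $\mathbf z\in\mathbb R^p$.

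### B. Problem Statement

Let $E(\alpha,\beta)$ be the support of $\mathbf w(\alpha,\beta)$. For edge sets $E$ and $E'$,

$$\mathrm{F1}(E,E')=\frac{2|E\cap E'|}{|E|+|E'|}=1-\frac{|E\triangle E'|}{|E|+|E'|}.$$

A pool of parameter pairs is *$\varepsilon$-complete* for $\mathbf z$ if every $E(\alpha,\beta)$ has F1-score at least $1-\varepsilon$ with the edge set of some member. Thus, whenever the model can recover a topology, some expert nearly recovers it. Let $N(d,\varepsilon)$ be the size of the smallest $\varepsilon$-complete pool, maximized over data vectors. In particular, $N(d,0)$ is the largest number of topologies that one dataset can yield.

The algorithm in [4] fixes $\alpha$ by appeal to a scaling identity of [2]. That identity rescales $\mathbf w$, which the constraint in (1) does not allow. We therefore treat free $\alpha$ and fixed $\alpha$ separately.

## III. The Proposed Construction

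We first show that (1) can simulate a class of piecewise linear networks. We then design networks that pass through many states. All proofs appear in the supplementary material.

### A. Switching Networks

A network has a *source* node $0$, some *free* nodes, and either no *ground* nodes or at least two. Some pairs are *links*, and some others are *switches* with thresholds $\theta_{ij}\ge0$. Neither type joins two ground nodes. Every free node is connected to the source by links or lies on a triangle of links.

Given potentials $\mathbf y$, a link carries current $y_i+y_j$ and a switch carries $(y_i+y_j-\theta_{ij})_+$. Let $I_i(\mathbf y)$ be the total current at node $i$. The *state* at input $v$ is defined by

$$y_0=v,\qquad y_i=0\ \ (i\text{ ground}),\qquad I_i(\mathbf y)=0\ \ (i\text{ free}).$$

The $I_i$ are the partial derivatives of the *energy*, which is half the sum of the squared currents. The condition on links makes the energy strongly convex in the free potentials. Hence the state is unique and continuous in $v$, and the free potentials map bijectively to the currents at free nodes. A switch is *closed* if $y_i+y_j>\theta_{ij}$ and *open* if $y_i+y_j<\theta_{ij}$.

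We add one node $*$. Let $B$ consist of the pair $\{0,*\}$ and the edges of a path through the ground nodes, if there are any.

**Lemma 1.** *Take a network on $d-1$ nodes and finitely many inputs. There is one data vector such that, for each of these inputs, some $E(\alpha,\beta)$ consists of $B$, the links, and a set of switches that includes all closed ones and no open one.*

*If there are no ground nodes, we may prescribe $\alpha>0$ and a nonempty open interval $J\subset(0,\infty)$ containing all the values $\beta$. In that case the statement also holds for the unnormalized model.*

### B. Folds

A *fold* has a scale $h>0$ and signs $\sigma_1,\dots,\sigma_q\in\{\pm1\}$, with $\sigma_0=0$. It is attached to an existing input node $x$. It adds free nodes $a,b,b_1,b_2,o$, where $o$ is the output, and the seven links

$$xa,\quad xb,\quad ao,\quad bb_1,\quad bb_2,\quad b_1o,\quad b_2o.$$

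For $j=1,\dots,q$, nodes $a$ and $b$ each have a switch, with respective thresholds

$$\theta_j=h\left(j-\tfrac12\right),\qquad\theta'_j=\theta_j+\tfrac h8(\sigma_j-\sigma_{j-1}). \tag{3}$$

In a *grounded* fold, both switches end at the $j$-th ground node, and we put $\kappa=1$. In an *ungrounded* fold, each switch ends at a corner of its own new triangle of links on free nodes, and we put $\kappa=4/7$. Define

$$\Phi(t)=2t+\kappa\sum_{j=1}^q(t-\theta_j)_+.$$

The *position* $u$ of the fold is the solution of $\Phi(hu)=-y_x$. This equation does not involve the signs.

We may attach a *load* at $o$. This is a subnetwork that meets the rest of the network only at $o$ and at ground nodes.

**Lemma 2.** *Suppose the load has at most $D$ links and switches at $o$. In every state, $|y_a-hu|\le h/32$. Moreover,*

$$\sigma_jy_o\ge\frac{h}{28(q+2)(D+1)}$$

*if $u=j\in\{1,\dots,q\}$, or if $1\le j<u<j+1\le q$ and $\sigma_j=\sigma_{j+1}$.*

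### C. Two Cascades

Fix positive integers $m$ and $L$. Put $q=2m$ and $\tau^{-1}=28q(q+2)^2(q+3)$. A *cascade* is a chain of $L$ folds, where fold $l$ has scale $\tau^l$ and signs $\sigma_j=(-1)^j$. The first input is the source, and each later input is the preceding output. We write $u_l$ for the position of fold $l$.

*Network I* is a cascade of grounded folds that all share the same $q$ ground nodes.

*Network II* is a cascade of ungrounded folds with $m$ *detectors* at each level. Detector $(l,k)$ is another ungrounded fold with the same input and scale as fold $l$. Its signs are $-1$ at $j\in\{2k-1,2k\}$ and $+1$ elsewhere. Its output is linked to $R\ge2$ new free nodes. Every pair of these nodes is a switch with threshold zero, and $K_{l,k}$ denotes this clique of switches.

Either network can be padded with free nodes linked only to the source.

**Lemma 3.** *In both networks, for every word $\mathbf k\in\{1,\dots,m\}^L$ there is an input at which $u_l\in[2k_l-1,2k_l]$ for all $l$.*

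## IV. Pool Size Analysis

Our main result gives the order of $\log N(d,\varepsilon)$ for all F1-scores from $1/2$ to $1$.

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ such that, for $d\ge d_0$ and $0\le\varepsilon\le1/2$,*

$$M^{cd}\le N(d,\varepsilon)\le M^{19d},\qquad M=\min\{d,1/\varepsilon\},$$

*where $M=d$ if $\varepsilon=0$. Furthermore, $d^{(1/5-o(1))d}\le N(d,0)\le d^d$.*

The next result fixes $\alpha$, as the algorithm in [4] does, and allows an arbitrarily low target score.

**Theorem 2.** *For each $\eta\in(0,1)$ there are $c_\eta>0$ and $d_\eta$ with the following property. Let $d\ge d_\eta$ and $\alpha>0$, and let $J\subset(0,\infty)$ be a nonempty open interval. Then some data vector has a family of edge sets $E(\alpha,\beta)$, $\beta\in J$, such that:*

*(a) their sizes differ by a factor of at most $1+\eta$;*

*(b) at least $2^{c_\eta d}$ of them have pairwise F1-scores below $\eta$;*

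*(c) any list of edge sets that matches each of them with F1-score at least $\eta$ has at least $2^{c_\eta d}$ members.*

*The same holds for the unnormalized model.*

The proof of the upper bound in Theorem 1 applies to any subset of the parameters. For fixed $\eta$, the worst-case number of experts needed to cover $J$ is therefore $2^{\Theta(d)}$.

For relative error the answer is much smaller.

**Theorem 3.** *Let $\beta_0>0$ and $N\ge1$. For every data vector, every $\alpha>0$ and every $\beta\in[\beta_0,2\beta_0]$, some $\beta'\in\{\beta_0(1+j/N):1\le j\le N\}$ satisfies*

$$\|\mathbf w(\alpha,\beta')-\mathbf w(\alpha,\beta)\|_2\le\|\mathbf w(\alpha,\beta)\|_2/N.$$

*Conversely, if $d\ge16N+4$, there are a data vector and an $\alpha>0$ such that, for every subspace $Y$ of dimension at most $N$, some $\beta\in[\beta_0,2\beta_0]$ satisfies*

$$\operatorname{dist}(\mathbf w(\alpha,\beta),Y)\ge\|\mathbf w(\alpha,\beta)\|_2/(64N).$$

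These theorems limit adaptive GL in two ways. For topology, no pool of subexponential size always contains a good expert, whatever the regret of the tracking algorithm. Knowing the correct sparsity to within a factor $1+\eta$ does not help, by Theorem 2(a). For weights, averaging the experts as in [4] has the same worst-case order of error as selecting one of them.

Theorems 1 and 2 concern the best single expert, which is the regret benchmark in [4], and they count every positive weight as an edge. The switching edges in our examples are extremely light, so a fixed cutoff such as the $10^{-4}$ used in the experiments of [4] would remove them. Light edges are unavoidable here: by Theorem 3, among exponentially many solutions within one doubling of $\beta$, some are exponentially close. We make no claim about typical data or about the F1-score of mixtures.

## V. Conclusion

For worst-case data, matching every exact support of the normalized log-degree model with F1-score $1-\varepsilon\ge1/2$ takes $\min\{d,1/\varepsilon\}^{\Theta(d)}$ experts. With $\alpha$ fixed, any constant score in $(0,1)$ takes $2^{\Theta(d)}$ experts, although a small grid matches the weights. The sharp dependence on $\varepsilon$ for fixed $\alpha$ is not settled here.

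## Supplementary Material

### A. Proof of Lemma 1

We use the following fact. If continuous maps $H_n$ converge locally uniformly to a continuous bijection $H$ of $\mathbb R^k$, then for large $n$ they have zeros converging to $H^{-1}(0)$. Indeed, $H^{-1}$ is continuous by invariance of domain. For large $n$, the map $\xi\mapsto\xi-H_n(H^{-1}(\xi))$ sends any fixed closed ball centered at $0$ into itself, and Brouwer's theorem applies.

We treat the pairs in $B$ as additional links and include their currents in $I_i$. Give each original link the base weight $g_{ij}=n^{-2}$. The base weights on $B$ and a constant $A>0$ are chosen below. Let $g_i>0$ be the resulting degrees, put $s=n^{-3}$, and set

$$z_{ij}=\frac A{g_i}+\frac A{g_j}+\zeta_{ij},\qquad \zeta_{ij}=\begin{cases}-g_{ij}&\text{on links},\\ s\theta_{ij}&\text{on switches},\\ 1&\text{otherwise}.\end{cases}$$

This vector does not depend on the input $v$. We seek a solution of (2) of the form

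$$\mu_i=A/g_i+sy_i,\qquad\rho=sr,\qquad2\alpha\beta=A(1+st).$$

For bounded $\mathbf y$ and large $n$, the quantity $(\mu_i+\mu_j-z_{ij})_+$ equals $g_{ij}+s(y_i+y_j)>0$ on links, $s(y_i+y_j-\theta_{ij})_+$ on switches, and zero elsewhere. Its sum over $j$ is $g_i+sI_i$. The second condition in (2) therefore becomes

$$I_i=g_it-\frac{g_i}{A}(g_i+sI_i)(y_i-r). \tag{4}$$

It suffices to find bounded solutions whose potentials converge to the state at $v$ as $n\to\infty$. One large $n$ then serves all the inputs.

*With ground nodes.* Take $A=1$, $r=0$ and $t=nv$. Give $\{0,*\}$ weight $n$ and the other pairs in $B$ weight $n^2$. Divide (4) by $g_i^2$ at nodes $0$ and $*$ and at the ground nodes. The equations converge locally uniformly to

$$y_0=y_*=v,\qquad y_i=0\ \ (i\text{ ground}),\qquad I_i=0\ \ (i\text{ free}).$$

The limiting map is a continuous bijection, so the fact above gives the required solutions. Finally, put $\beta=\sum_i(g_i+sI_i)/(2d)$ and $\alpha=(1+st)/(2\beta)$. Both are positive, and all of (2) holds.

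*Without ground nodes.* Pick $\beta_0\in J$. Put $A=2\alpha\beta_0$ and $\beta=\beta_0(1+st)$. Choose $g_{0*}$ so that $\sum_ig_i=2\beta_0d$, which gives $g_{0*}\to W:=\beta_0d$. The third condition in (2) becomes $\sum_iI_i=2Wt$.

Fix $y_0=v$, and take the free potentials and $(y_*,r,t)$ as unknowns. With $\chi=W^2/A$, the limiting equations are $I_i=0$ at free nodes and

$$I_0=Wt-\chi(v-r),\qquad I_*=Wt-\chi(y_*-r),\qquad\sum_iI_i=2Wt.$$

Given the free potentials, these three equations are affine in $(y_*,r,t)$. Their homogeneous form is

$$y_*=Wt+\chi r,\qquad(1+\chi)y_*=Wt+\chi r,\qquad y_*=Wt,$$

which has only the zero solution. The limiting map is thus a continuous bijection, and the fact applies. Since $t$ stays bounded, $\beta\in J$ for large $n$.

*The unnormalized model.* Repeat the last argument with $r=0$ and $g_{0*}=W:=\min\{1,A/d\}$, omitting the third equation. The first two homogeneous equations still force $y_*=t=0$. Here we cannot shift $\mathbf z$, but it is already a data vector. Indeed, for large $n$ we have $|\zeta_{ij}|\le1$ and $A/g_i\ge d/2$, so diagonal dominance gives

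$$-\mathbf{PZP}/2=\mathbf P\big(\operatorname{diag}(A/g_i)-[\zeta_{ij}]/2\big)\mathbf P\succeq0,$$

where $\zeta_{ii}=0$. □

### B. Proof of Lemma 2

We denote each potential by the name of its node.

Suppose a switch carrying current $f$ ends at a triangle corner with potential $y$. The other two corners have potential $-y/3$, so balance at the first corner gives $f+4y/3=0$. If the switch starts at $a$ and has threshold $\theta$, then $f=(a-3f/4-\theta)_+$. Hence $f=\frac47(a-\theta)_+$. In both types of fold, the switch therefore carries $\kappa(a-\theta)_+$, and likewise at $b$.

Next, let $\psi(t)$ be the least energy of the load when the output has potential $t$. This function is convex. Setting all other potentials to zero shows that $0\le\psi(t)\le Dt^2/2$. The current $\ell$ that the load contributes at the output is a subgradient of $\psi$ at $o$. Thus

$$0\le\psi(o)-\psi(0)\le o\ell\le\psi(2o)-\psi(o)\le2Do^2,$$

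and $\ell=0$ if $o=0$. So $\ell=\lambda o$ for some $\lambda\in[0,2D]$.

Define $\Psi$ as $\Phi$, with $\theta'_j$ in place of $\theta_j$. Balance at $b_1$ and $b_2$ gives $b_1=b_2=-(b+o)/2$. Balance at $a$, $b$ and $o$ then reads

$$\Phi(a)=-x-o,\qquad\Psi(b)=-x+o,\qquad(2+\lambda)o=b-a.$$

Write $\Psi(b)-\Psi(a)=\nu(b-a)$ with $\nu\in[2,q+2]$. It follows that

$$\Phi(a)-\Psi(a)=\omega o,\qquad\omega=\nu(2+\lambda)-2\in[2,\ 2(q+2)(D+1)]. \tag{5}$$

Both $\theta_j$ and $\theta'_j$ lie in $[(j-\frac34)h,(j-\frac14)h]$. Telescoping (3) shows that $\Phi-\Psi=\kappa h\sigma_j/8$ within distance $h/4$ of $jh$, for $0\le j\le q$. This difference is monotone between consecutive plateaus and constant beyond the two extreme ones. Hence $|\Phi-\Psi|\le h/8$, and (5) gives $|o|\le h/16$.

Since $\Phi(a)-\Phi(hu)=-o$ and $\Phi$ has slope at least $2$, we obtain $|a-hu|\le h/32$. Under either hypothesis on $u$, it follows that $\Phi(a)-\Psi(a)=\kappa h\sigma_j/8$. Now use (5) and $\kappa\ge4/7$. □

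### C. Proof of Lemma 3

We construct nested compact intervals of inputs $V_1\supseteq\dots\supseteq V_L$ with $u_l(V_l)=[2k_l-1,2k_l]$. The interval $V_1$ exists because $u_1$ is a continuous bijective function of $v$.

Suppose $V_l$ is given and $l<L$. In both networks, the load of fold $l$ satisfies Lemma 2 with $D=q+2$. At an input in $V_l$ where $u_l=2k_l$, the output is positive, so $u_{l+1}<0$. At an input where $u_l=2k_l-1$, the output is at most

$$-\frac{\tau^l}{28(q+2)(q+3)}=-q(q+2)\tau^{l+1}.$$

A fold of scale $h$ has $\Phi(qh)\le q(q+2)h$, so $u_{l+1}\ge q$ there. By continuity, $u_{l+1}$ maps some compact subinterval of $V_l$ exactly onto $[2k_{l+1}-1,2k_{l+1}]$. Any input in $V_L$ proves the lemma. □

### D. Proof of Theorem 2

Use Network II with $m=\lceil4/\eta\rceil$, and put $Q=\binom R2$. Each level has

$$n_0=(m+1)(5+12m)+mR$$

nodes, and $(m+1)(7+16m)+mR$ links and switches outside its cliques. Fix $R$, depending only on $m$, so that the latter number is at most $Q/(2m)$.

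Take $L=\lfloor(d-2)/n_0\rfloor$ and pad the network to $d-1$ nodes. The padding and $B$ add at most $n_0$ pairs. For large $d$, at most $LQ/m$ links, switches and pairs of $B$ therefore lie outside the cliques.

Consider the input that Lemma 3 assigns to a word $\mathbf k$. Each detector at level $l$ has position $u_l$. By Lemma 2, the output $y_o$ of detector $(l,k)$ is negative if $k=k_l$ and positive otherwise. By symmetry and uniqueness, its $R$ attached nodes share a potential $y$, which satisfies

$$y_o+y+(R-1)(2y)_+=0.$$

Thus $y$ and $y_o$ have opposite signs. All switches in $K_{l,k_l}$ are closed, and all switches in the other cliques are open.

Lemma 1 now gives one data vector and, for each word, an edge set $E_{\mathbf k}=E(\alpha,\beta_{\mathbf k})$ with $\beta_{\mathbf k}\in J$. This set consists of $\bigcup_lK_{l,k_l}$, which has $LQ$ pairs, and at most $LQ/m$ other pairs. This proves (a).

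Fix any edge set $C$ and draw $\mathbf k$ uniformly at random. The variable $X=\sum_l|C\cap K_{l,k_l}|$ is a sum of $L$ independent variables in $[0,Q]$, and $\mathbb EX\le|C|/m$. If $\mathrm{F1}(C,E_{\mathbf k})\ge\eta$, then

$$X\ge\frac\eta2\big(|C|+LQ\big)-\frac{LQ}m\ge\mathbb EX+\frac{\eta LQ}4.$$

By Hoeffding's inequality, this has probability at most $\exp(-\eta^2L/8)$. A list matching every $E_{\mathbf k}$ thus has at least $\exp(\eta^2L/8)$ members, which proves (c). A maximal subfamily with pairwise scores below $\eta$ is such a list, which proves (b). □

### E. Proof of Theorem 1

*Upper bound.* By (2), each edge set has the form $\{ij:\mu_i+\mu_j>z_{ij}\}$. Let $E$ and $E'$ arise from $\boldsymbol\mu$ and $\boldsymbol\mu'$, and let $\Omega$ be any set of pairs. If the traces $E\cap\Omega$ and $E'\cap\Omega$ have the same unweighted degree sequence, then

$$\sum_{ij\in\Omega}\big(1_E(ij)-1_{E'}(ij)\big)(\mu_i+\mu_j-\mu'_i-\mu'_j)=0.$$

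Every pair in $(E\triangle E')\cap\Omega$ contributes a strictly positive term, so the traces coincide. Hence a trace is determined by its degree sequence. This gives $N(d,0)\le d^d$. It also shows that the number of traces with at most $r$ edges is at most

$$\binom{\lfloor2r\rfloor+d}{d}\le\big(e(1+2r/d)\big)^d. \tag{6}$$

Now let $\varepsilon>0$. Divide the edge sets into at most $d$ classes $s\le|E|<2s$, where $s$ is a power of two. In each class, choose a maximal family whose pairwise symmetric differences exceed $2\varepsilon s$. Every set in the class has F1-score at least $1-\varepsilon$ with a member of this family.

Suppose the family has $K\ge2$ members. Include each pair in $\Omega$ independently with probability $\min\{1,2\ln K/(\varepsilon s)\}$. The probability that some two traces coincide is at most $\binom K2K^{-4}\le1/8$. Each trace has expected size at most $4\ln K/\varepsilon$, so its size exceeds $r=16\ln K/\varepsilon$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the traces have size at most $r$.

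Some $\Omega$ therefore yields at least $K/2$ distinct traces of size at most $r$. With $\xi=K^{1/d}$, (6) and $\ln\xi\le\sqrt\xi$ give

$$\xi\le2e(1+32\ln\xi/\varepsilon)\le180\sqrt\xi/\varepsilon.$$

Hence $N(d,\varepsilon)\le d(180/\varepsilon)^{2d}\le\varepsilon^{-19d}$. Together with $N(d,\varepsilon)\le d^d$, this proves the upper bound.

*Lower bound.* Use Network I with $L=\lfloor(d-2m-2)/5\rfloor$ and at most four padding nodes. Lemmas 1 and 3 give one data vector and an edge set $E_{\mathbf k}$ for each word. Counting switches, links and $B$,

$$|E_{\mathbf k}|\le4mL+7L+4+2m\le17mL.$$

By Lemma 2, the $j$-th switch at node $a$ of fold $l$ is closed for $j\le2k_l-1$ and open for $j\ge2k_l+1$. If $k_l<k'_l$, switch $2k_l+1$ thus belongs to $E_{\mathbf k'}$ but not to $E_{\mathbf k}$. So $|E_{\mathbf k}\triangle E_{\mathbf k'}|$ is at least the Hamming distance between the words. In particular, all $m^L$ sets are distinct. Taking $m=\lfloor d/\ln d\rfloor$ gives $N(d,0)\ge d^{(1/5-o(1))d}$.

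For general $\varepsilon$, first suppose $M\ge M_0$, where $M_0$ is a large absolute constant. Take $m=\lfloor M/272\rfloor$, so that $L\ge d/6$. If $\mathrm{F1}(C,E_{\mathbf k})\ge1-\varepsilon$, then

$$|C\triangle E_{\mathbf k}|\le\varepsilon\big(2|E_{\mathbf k}|+|C\triangle E_{\mathbf k}|\big).$$

Since $\varepsilon\le1/2$, this gives $|C\triangle E_{\mathbf k}|\le68\varepsilon mL\le L/4$. Two words matched by the same $C$ therefore differ in at most $L/2$ positions, and $C$ matches at most $2^Lm^{L/2}$ words. Consequently,

$$N(d,\varepsilon)\ge(m/4)^{L/2}\ge M^{d/24}.$$

If $M<M_0$, Theorem 2(c) with $\eta=1/2$ gives $N(d,\varepsilon)\ge2^{c_{1/2}d}\ge M^{cd}$ for a small absolute $c>0$. □

### F. Proof of Theorem 3

*Upper bound.* Let $\beta'$ be the smallest grid value with $\beta'\ge\beta$, and let $\mathbf w,\mathbf w'$ be the solutions at $\beta,\beta'$. Adding their variational inequalities and using convexity of the terms that do not involve $\beta$ gives $\langle\beta\mathbf w-\beta'\mathbf w',\mathbf w-\mathbf w'\rangle\le0$. Equivalently,

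$$\beta'\|\mathbf w-\mathbf w'\|_2^2\le(\beta'-\beta)\langle\mathbf w,\mathbf w-\mathbf w'\rangle.$$

The claim follows from Cauchy–Schwarz and $(\beta'-\beta)/\beta'\le1/N$.

*Lower bound.* After rescaling $\mathbf w$ and the objective, we may assume that the total weight is $3$ and $\beta_0=1$. Put $k=16N$, and take two hubs and nodes $a_0,\dots,a_k$.

Define a polytope $\mathcal P$ of graphs as follows. For $j\ge1$, join $a_j$ to the two hubs with weights $f_j$ and $1/k-f_j$, where $0\le f_j\le1/k$. Join $a_0$ to them with weights $1-F$ and $F$, where $F=\sum_jf_j$. Join the remaining nodes to the first hub with equal weights summing to one. Then $\mathcal P$ consists of exactly the graphs on these allowed pairs with a certain positive degree vector $\mathbf g$.

Let $\zeta$ equal $(8j-4)/k-10$ on the pair carrying $f_j$, and zero on all other pairs. Set

$$z_{ij}=\zeta_{ij}+\alpha\big(1/g_i+1/g_j+1_{\{ij\text{ not allowed}\}}\big).$$

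The terms of (1) proportional to $\alpha$ are minimized exactly on $\mathcal P$. By compactness, as $\alpha\to\infty$ the solution converges to the unique minimizer of $\boldsymbol\zeta^\top\mathbf w+\beta\|\mathbf w\|_2^2$ on $\mathcal P$. The derivative of this function in $f_j$ is

$$\frac{8j-4}k-10+4\beta\Big(f_j-\frac1{2k}\Big)+4\beta\Big(F-\frac12\Big).$$

For each integer $m\in[14N,16N]$, let $\mathbf w^m$ have $f_j=1/k$ for $j\le m$ and $f_j=0$ otherwise. Then $F=m/k$, and we put $\beta_m=(10-8F)/(4F-2)\in[1,2]$. At $\mathbf w^m$ and $\beta_m$, the derivative equals

$$\frac{8(j-m)-4+2\beta_m}{k}\le0\quad(j\le m),\qquad\frac{8(j-m)-4-2\beta_m}{k}\ge0\quad(j>m).$$

Hence $\mathbf w(\alpha,\beta_m)\to\mathbf w^m$.

The $2N$ consecutive differences $\mathbf w^m-\mathbf w^{m-1}$ are orthogonal and have squared norm $2/k^2$. Their squared distances from a subspace $Y$ of dimension at most $N$ sum to at least $2N/k^2$. One difference is therefore at distance at least $1/k$ from $Y$, and one of its endpoints is at distance at least $1/(2k)$.

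Since $\|\mathbf w^m\|_2\le\sqrt3$, the relative distance of this endpoint is at least $1/(32\sqrt3N)>1/(64N)$. Distance to $Y$ is 1-Lipschitz, so one sufficiently large $\alpha$ works for all $Y$. □
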